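\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Fc{{\mathcal F}}
\def\Mc{{\mathcal M}}
\def\Vc{{\mathcal V}}
\def\Wc{{\mathcal W}}
\def\Xc{{\mathcal X}}
\def\hX{\widehat{\Xc}^{\,N}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cc}{\mathbf c}
\newcommand{\bb}{\mathbf b}
\newcommand{\Coll}{\mathscr C}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\osc}{\operatorname*{osc}}
\newcommand{\dv}{\operatorname{div}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
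\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Langevin dynamics started from a collision of sites\\ and selection of semi-discrete Wasserstein minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\nu$ have a positive density on a convex body in $\R^d$, and let
\[
 E(X)=\frac12W_2^2\Big(\nu,\sum_{i=1}^Np_i\delta_{x_i}\Big)
\]
be the semi-discrete energy with prescribed masses. If all sites start at one point, the gradient
flow of $E$ can move to any Lloyd fixed point. We determine which ones are selected by Langevin
noise whose temperature $\tau(r)$ depends on the spread $r$ of the sites.

For $d(N-1)\ge2$, well-posedness has a sharp threshold. When $\tau(r)=\kappa r/\log\log(1/r)$,
uniqueness in law holds for $\kappa>\Gamma$ and fails for $\kappa<\Gamma$, where $\Gamma$ is a
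barrier height of the landscape. Above the threshold, the solution leaves the collision along
global minimizers of $E$. For two equal masses in the unit square, $\Gamma=(3-2\sqrt2)/12$.

We then let $\eps\downarrow0$ in $\tau(r)=\eps r^\alpha$. For $\alpha=1$ only global minimizers are
selected, with an explicit error bound in which no barrier height appears. For $\alpha<1$ and
nondegenerate critical points, every local minimizer is selected with positive probability and no
saddle point is. At constant temperature we obtain the zero-noise limit from an arbitrary
collision: each cluster of sites independently picks a locally optimal quantizer of its own
Laguerre cell.

\medskip
\noindent\textbf{Keywords.}
Semi-discrete optimal transport; Lloyd fixed points; state-dependent temperature; zero-noise limit;
entrance law; simulated annealing.
\end{abstract}

\section{Introduction}

The squared Wasserstein distance from a density to $N$ atoms of prescribed masses is a nonconvex
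function of the positions of the atoms, and it is singular where two of them meet. Gu, Guo, and Zhang
\cite{GGZ} proved that it is $C^2$ elsewhere and used it as the potential of a Langevin diffusion
with state-dependent temperature. Their diffusion starts from distinct sites and, for $d\ge2$, never
meets the singular set.

We ask what happens when it starts on that set. Placing all sites at one point is the initial
condition that favors no partition of the target, and separating coincident sites by a small
perturbation is a classical device in vector quantization \cite{LBG}. From such a point the gradient
flow has a solution leading to every Lloyd fixed point, whether it is a saddle, a local minimizer,
or a global one. Does noise restore uniqueness, and which fixed points does it choose?

The answer depends on how the temperature vanishes at the collision. Laguerre cells do not change
when the sites are dilated. After rescaling, the first instant of the motion therefore becomes an
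infinitely long Langevin evolution, whose effective temperature is the true temperature divided by
the spread of the sites. A constant temperature acts as a rapid quench and selects a random local
minimizer. A temperature proportional to the spread lets the shape of the configuration reach
equilibrium before any positive time, and selects global minimizers. A slightly smaller temperature
no longer determines a solution.

\subsection{Problem formulation}

Let $\Xc:=\R^d$ and $N\ge2$. The following hypotheses, which are those of \cite{GGZ}, hold throughout.

\begin{assumption}[Target measure and prescribed masses]\label{ass}
The probability measure $\nu$ has a strictly positive density
$\rho\in C(\Omega)\cap W^{1,1}(\Omega^\circ)$ on a compact convex set $\Omega\subset\R^d$ with
nonempty interior. The masses $p_1,\ldots,p_N$ are positive and sum to one.
\end{assumption}

After a translation, $\nu$ has mean zero. Put $m_2:=\int|y|^2\nu(\dd y)$. We give $\Xc^N$ the scalar
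product $\langle X,X'\rangle:=\sum_ip_i\,x_i\cdot x_i'$. Norms, gradients, Hessians, and Brownian
motions on $\Xc^N$ refer to it. Let $\Coll$ be the set of configurations with two equal sites, and
$\hX:=\Xc^N\setminus\Coll$. A \emph{total collision} is a configuration $(x,\ldots,x)$.

Every $X$ decomposes orthogonally as $(\bar x,\ldots,\bar x)+Y$, with
$Y\in H:=\{Y:\sum_ip_iy_i=0\}$. Set
\[
 m:=dN,\qquad n:=\dim H=d(N-1).
\]
We call $r(X):=|Y|$ the \emph{spread} of $X$. Its \emph{shape} is the point $\Theta:=Y/|Y|$ of the
unit sphere $S$ of $H$.

Let $K\subset H$ be the compact convex set of vectors $\big(p_i^{-1}\int y\,\nu_i(\dd y)\big)_i$,
where $\nu=\sum_i\nu_i$ runs over the splittings of $\nu$ into nonnegative measures of masses $p_i$.
Expanding the transport cost gives
\begin{equation}\label{eq:EF}
 E(X)=\frac{m_2}2+\frac{|X|^2}2-F(X),\qquad F(X):=\max_{v\in K}\langle X,v\rangle .
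\end{equation}
Thus $F(X)=r(X)f(\Theta)$ with $f:=F|_S$. Write $f_*:=\max f$ and $f_-:=\min f$. Let $E_*$ be the
minimum of $E$ and $\Mc_*$ the set of global minimizers.

For $X\in\hX$, the optimal splitting is given by Laguerre cells of masses $p_i$. The vector
$\cc(X)=(c_i(X))_i$ of their barycenters is the Lloyd map, and
\[
 \cc(X)=\nabla F(X),\qquad \nabla E(X)=X-\cc(X).
\]
The map $\cc$ depends only on the shape.

A \emph{temperature rule} is a continuous function $\tau:[0,\infty)\to[0,\infty)$ which is smooth and
positive on $(0,\infty)$ and grows at most quadratically. We study
\begin{equation}\label{eq:SDE}
 \dd X_t=-\nabla E(X_t)\,\dd t+\sqrt{2\tau(r(X_t))}\,\dd W_t,\qquad X_0\in\Coll .
\end{equation}
A \emph{solution} is a weak solution which spends zero time in $\Coll$, so that the drift is defined.
For equal masses, \eqref{eq:SDE} is the Langevin equation of \cite{GGZ} run at speed $N$. For unequal
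masses it is the version of that equation in which site $i$ has mobility $1/p_i$.

If $X_0$ is a total collision and $v=\cc(v)$, then
\begin{equation}\label{eq:ray}
 \Phi^v_t:=e^{-t}X_0+(1-e^{-t})v
\end{equation}
solves the gradient flow. To see which $v$ a solution of \eqref{eq:SDE} is heading for, define
\begin{equation}\label{eq:V}
 V_t:=\frac{X_t-e^{-t}X_0}{1-e^{-t}},\qquad t>0 .
\end{equation}

Finally, the \emph{critical depth} of the landscape is
\begin{equation}\label{eq:Gamma}
 \Gamma:=\max_{\Theta,\Theta'\in S}
 \Big\{f(\Theta)+f(\Theta')-f_*-\sup_\gamma\min_\gamma f\Big\}\ge0,
\end{equation}
where $n\ge2$ and $\gamma$ runs over the paths from $\Theta$ to $\Theta'$ in $S$. A \emph{well of depth}
$h>0$ is a connected component $\Wc\ne S$ of a set $\{f>a\}$ such that $\max_\Wc f=a+h$.

\subsection{Relation to previous work and contributions}

\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.8em]

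\item \emph{The energy and its collisions.}
From \cite{GGZ} we take the $C^2$ regularity of $E$ on $\hX$, the facet formula for the Hessian, and
the inclusion $\Mc_*\subset\hX$. That descent keeps distinct sites apart is known from
\cite{MSS}; see also \cite{Machado}. The description of barycenters by convex order, which is behind
\eqref{eq:EF}, is developed in \cite{BGMN}. We know of no earlier study of the Langevin dynamics
issued from $\Coll$.

\item \emph{Zero-noise limits.}
Selection among the solutions of an ill-posed differential equation by small noise goes back to
Bafico and Baldi \cite{BaficoBaldi} in dimension one. The closest multidimensional work is that of
Delarue and Maurelli \cite{DelarueMaurelli}, who locate the exit directions for additive noise and
potentials which are $C^{1,1}$ away from one point. Reducing a zero-noise limit to a long-time limit
by scaling is an idea of Pilipenko and Proske \cite{PilipenkoProske}, and avoidance of saddle points
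is classical in stochastic approximation \cite{Pemantle,Benaim}.

Theorem~\ref{thm:local} follows these lines. The additional difficulties are a drift which is
discontinuous on all collision diagonals, a Hessian which is merely continuous, and the lack of
homogeneity at a partial collision.

\item \emph{Annealing and entrance laws.}
Constants of the type \eqref{eq:Gamma} govern the long-time behavior of simulated annealing
\cite{Hajek,HKS}, and we use the spectral-gap asymptotics of \cite{HKS}. For a linear rule,
\eqref{eq:SDE} is equivalent to a self-similar Markov process. Entrance laws of such processes are
studied in \cite{BertoinYor,KRSY}, and \eqref{eq:identity} is an identity of the kind found there.

The main contributions are Theorems~\ref{thm:threshold} and~\ref{thm:global}. They show that the
critical depth decides the \emph{well-posedness} of an autonomous equation at time zero, and that a
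temperature rule which uses no information on $\nu$ turns local selection into global selection. To
our knowledge both phenomena are new.
\end{enumerate}

\subsection{Main results}

\noindent\textbf{The well-posedness threshold.}

\begin{theorem}\label{thm:threshold}
Let $n\ge2$ and let $X_0$ be a total collision. Then \eqref{eq:SDE} has a solution for every
temperature rule.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.3em]
\item If $\liminf_{r\downarrow0}\tau(r)/r>0$, the solution is unique in law.
\item Let $\kappa>0$ and suppose that, for small $r$,
\begin{equation}\label{eq:loglog}
 \tau(r)=\frac{\kappa\,r}{\log\log(1/r)} .
\end{equation}
If $\kappa>\Gamma$, the solution is unique in law and
\begin{equation}\label{eq:initial}
 \dist(V_t,\Mc_*)\longrightarrow0\qquad\text{in probability as }t\downarrow0 .
\end{equation}
If $\kappa<\Gamma$, there are two solutions with mutually singular laws.
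\item If $\Gamma>0$ and $\tau(r)=\eps r^\alpha$ for small $r$, with $\alpha>1$, there are two solutions
with mutually singular laws.
\end{enumerate}
When it is unique, the solution is the limit in law of the solutions started from any sequence of
collision-free configurations tending to $X_0$.
\end{theorem}

\noindent\textbf{Global selection by the linear rule.}
Let $\mu_\eps$ be the probability measure on $S$ with density proportional to $e^{f/\eps}$.

\begin{theorem}\label{thm:global}
Let $n\ge2$, let $X_0$ be a total collision, and let $\tau(r)=\eps r$. The law of $V_t$ depends neither
on $t>0$ nor on $X_0$. For every bounded Borel function $\varphi$ on $S$,
\begin{equation}\label{eq:identity}
 \E\left[\frac{\varphi(\Theta_t)}{r(V_t)}\right]=\frac{\mu_\eps(\varphi)}{\mu_\eps(f)+(n-2)\eps}.
\end{equation}
If $m\eps\le f_*$, then
\begin{equation}\label{eq:bound}
 \E\,E(V_t)-E_*\le f_*\,m\eps\Big(4+\log\frac{f_*}{m\eps}\Big)\qquad\text{for every }t>0 .
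\end{equation}
As $\eps\downarrow0$, the laws of $X$ are tight, and every limit point is carried by
$\{\Phi^v:v\in\Mc_*\}$. If the global minimizers are nondegenerate, the laws converge, and the weight
of $\Phi^v$ is proportional to $(\det D^2E(v))^{-1/2}$.
\end{theorem}

\noindent\textbf{Local selection by constant and sublinear rules.}
For a general $X_0\in\Coll$, group the labels into clusters $I$ of coincident sites. Merge each
cluster into one site of mass $p_I:=\sum_{i\in I}p_i$, and let $\nu_I$ be the normalized restriction
of $\nu$ to the Laguerre cell of that site. Let $E_I$ be the energy with target $\nu_I$ and masses
$(p_i/p_I)_{i\in I}$. These data satisfy Assumption~\ref{ass}. Denote by $\Vc\subset\Xc^N$ the set of
$v=(v^I)_I$ such that each $v^I$ is a collision-free local minimizer of $E_I$.

\begin{theorem}\label{thm:local}
Let $\tau(r)=\eps r^\alpha$. Assume either that $\alpha=0$ and $X_0\in\Coll$, or that $0<\alpha<1$,
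$n\ge2$, and $X_0$ is a total collision. Suppose that all critical points of the energies $E_I$ are
nondegenerate.

Then $\Vc$ is finite. For each $v\in\Vc$ the gradient flow has exactly one solution $\Phi^v$ with
$\Phi_t^v=X_0+t(v-X_0)+o(t)$; at a total collision it is \eqref{eq:ray}. As $\eps\downarrow0$,
\begin{equation}\label{eq:mixture}
 \operatorname{Law}(X)\Longrightarrow\sum_{v\in\Vc}\Big(\prod_Iw_\alpha^I(v^I)\Big)\delta_{\Phi^v}
 \qquad\text{on }C([0,\infty);\Xc^N).
\end{equation}
Here $w_\alpha^I$ is a probability vector which depends only on $\alpha$ and on the data of $E_I$,
and all its entries are strictly positive.
\end{theorem}

\paragraph{Two sites in a rectangle, and sites on a line.}
Let $d=N=2$ and $p_1=p_2=1/2$, and let $\nu$ be uniform on a centered rectangle with sides $1$ and $b$.
Then $S$ is a circle and
\[
 f(\phi)=\int|y_1\cos\phi+y_2\sin\phi|\,\nu(\dd y)=\frac A4+\frac{B^2}{12A},
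\]
where $A$ and $B$ are the larger and the smaller of $|\cos\phi|$ and $b|\sin\phi|$.

For the square, studied in \cite[Section~2.4]{GGZ}, $f$ has four maxima of height $1/4$ and four
minima of height $\sqrt2/6$. The threshold in \eqref{eq:loglog} is therefore
\[
 \Gamma=\frac{3-2\sqrt2}{12}.
\]
For $2/3<b^2<1$, all critical points are nondegenerate, and the local maxima of $f$ have heights $1/4$
and $b/4$. A vanishing constant temperature cuts the rectangle the wrong way with positive limiting
probability. Under the linear rule that probability tends to zero.

For $d=1$ and $N\ge3$, the critical points are one nondegenerate local minimizer in each of the $N!$
orderings \cite[Section~2.3]{GGZ}. From a total collision, a vanishing constant temperature gives
positive probability to every ordering. The linear rule gives the uniform law on the optimal ones.

\begin{remark}
These results do not provide a fast algorithm. The effective time $\int_0^t(1-e^{-t'})^{-1}\dd t'$ is
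infinite, so no discretization with finitely many steps resolves it. The rules which select global
minimizers also have no positive floor, unlike those of \cite{GGZ}. We do not decide the case
$\kappa=\Gamma$, and we have no closed formula for the weights $w^I_\alpha$.
\end{remark}

\subsection{Organization and notation}

Section~\ref{sec:entrance} constructs the solutions issued from a total collision.
Sections~\ref{sec:threshold}, \ref{sec:global}, and~\ref{sec:local} prove the three theorems in order.
Appendix~\ref{app} analyzes the Lloyd map near a partial collision. The letter $C$ denotes constants
that may change from line to line.

\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{@{}p{0.2\textwidth}p{0.72\textwidth}@{}}
$Y$, $r$, $\Theta$ & centered configuration, spread, and shape;\\
$K$, $F$, $f$ & set of barycenters, its support function, and the restriction of $F$ to $S$;\\
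$\xi$, $\beta$ & logarithmic spread $\log r$ and effective inverse temperature $r/\tau(r)$;\\
$R_k$, $T_k$, $\eta_k$ & dyadic spreads, their hitting times, and the laws of $Y_{T_k}$.
\end{tabular}
\end{center}

\section{Entrance from a total collision}\label{sec:entrance}

\subsection{Geometry of the energy}

By \cite[Theorem~1.1 and Proposition~2.5]{GGZ}, $E\in C^2(\hX)$ and $\Mc_*\subset\hX$. We need the
following complements.

\begin{lemma}\label{lem:geometry}
One has $f_->0$, $E_*=(m_2-f_*^2)/2$, and $\Mc_*=\{v\in K:|v|=f_*\}$. On $\hX$,
\begin{equation}\label{eq:geometry}
 |\cc|\le f_*,\qquad |\nabla E|^2\le2(E-E_*),\qquad
 (x_i-x_j)\cdot(c_i-c_j)\ge\delta_0|x_i-x_j|
\end{equation}
for some $\delta_0>0$. Consequently the gradient flow preserves $\hX$, the critical set is a compact
subset of $\hX$, and $|\nabla E|$ is bounded away from zero outside any neighborhood of it.
\end{lemma}

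\begin{proof}
Let $Y\in H\setminus\{0\}$. For small $\delta>0$, the measures
$\nu_i(\dd y)=p_i(1+\delta\,y_i\cdot y)\nu(\dd y)$ form a splitting. Hence
$F(Y)\ge\delta\sum_ip_i\int(y_i\cdot y)^2\nu(\dd y)>0$.

Next, $f_*=\max_K|v|$, and \eqref{eq:EF} can be written as
\[
 2E(X)=m_2+\min_{v\in K}\big(|X-v|^2-|v|^2\big),
\]
with the minimum attained at $\cc(X)$. This identifies $E_*$ and $\Mc_*$ and gives the first two
inequalities in \eqref{eq:geometry}.

Cells $i$ and $j$ lie on opposite sides of a hyperplane orthogonal to $x_i-x_j$. A slab of width
$\delta$ has mass at most $C\delta$, so both barycenters stay at a fixed distance from that
hyperplane. This proves the third inequality. It shows that $e^t|x_i-x_j|$ increases along the flow
and that $|\nabla E|$ is bounded away from zero near $\Coll$. Finally $|\nabla E(X)|\ge|X|-f_*$.
\end{proof}

\subsection{Polar form and entrance laws}

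Let $n\ge2$. For later use we allow a damping coefficient $\lambda\in[0,1]$:
\begin{equation}\label{eq:lambda}
 \dd X_t=\big(\cc(X_t)-\lambda X_t\big)\dd t+\sqrt{2\tau(r(X_t))}\,\dd W_t .
\end{equation}
The centered part $Y$ solves a closed equation in $H$, and $\bar x$ solves a linear equation driven by
the remaining components of $W$. Put $\xi:=\log r$ and $\beta(\xi):=r/\tau(r)$. On the cylinder
$\R\times S$, the generator of $Y$ is $(r\beta)^{-1}\mathcal A$, where
\begin{equation}\label{eq:A}
 \mathcal A=\partial_\xi^2+b\,\partial_\xi+\Delta_S+\beta\,\nabla_Sf\cdot\nabla_S,
 \qquad b:=\beta\,(f-\lambda e^\xi)+n-2 .
\end{equation}
Set $R_k:=2^{-k}f_-$ and $T_k:=\inf\{t:r(X_t)\ge R_k\}$ for $k\ge1$. Let $\eta_k$ be the law of
$Y_{T_k}$. An \emph{exit function} is a function
\[
 u(y)=\E_y\,\varphi(Y_{T_k}),\qquad 0<|y|<R_k,
\]
with $\varphi$ Borel and $|\varphi|\le1$.

\begin{lemma}\label{lem:entrance}
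Let $X_0$ be a total collision.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.3em]
\item From any point with $r>0$, equation \eqref{eq:lambda} has a global solution, unique in law, which
never reaches $r=0$. If it starts in $\{r\le R_k\}$, then $\E T_k\le2R_k/f_-$.
\item The law of a solution from $X_0$ is determined by $(\eta_k)_k$. It is unique if every exit
function satisfies $\osc_Su(\xi,\cdot)\to0$ as $\xi\to-\infty$.
\item Consider initial laws on $\{r>0\}$ whose supports shrink to $X_0$. Along a subsequence, the
solutions converge in law to a solution from $X_0$, and each $\eta_k$ converges setwise.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) On $\{r>0\}$ the diffusion coefficient is smooth and nondegenerate, the drift is locally bounded,
and both grow at most linearly. Up to the hitting time of $r=0$, the martingale problem is thus well
posed, and its solution does not explode and spends zero time in null sets \cite{SV,Krylov}.

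For $r\le R_1$ the drift of $\log r$ is nonnegative. If $r$ reached zero, the local martingale part of
$\log r$ would therefore tend to $-\infty$, which is impossible for a continuous local martingale.
The drift of $r$ is
\begin{equation}\label{eq:radial}
 f(\Theta)-\lambda r+(n-1)\tau(r)/r .
\end{equation}
It is at least $f_-/2$ for $r\le R_1$, which gives the bound on $\E T_k$.

Exit functions belong to $W^{2,q}_{\rm loc}$ for all $q<\infty$ and solve $\mathcal Au=0$. For smooth
$\varphi$, this follows from the It\^o--Krylov formula on annuli and the interior estimates
\cite[Theorem~9.11]{GT}. The same estimates and a monotone-class argument give the general case. In
particular, exit functions are continuous.

(ii) A solution has $r>0$ for almost every time, so $T_k\downarrow0$. After $T_k$ it is the diffusion
of (i), on which the initial value of $\bar x$ acts only through the additive term
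$e^{-\lambda t}\bar x$. Since $\bar x_{T_k}\to\bar x_0$ and $X_{T_k+\cdot}\to X$ locally uniformly,
the $\eta_k$ determine the law. For $k'>k$ one has $\eta_k(\varphi)=\eta_{k'}(u)$. The values of
$\eta_k(\varphi)$ for two solutions thus differ by at most $\osc_Su(\log R_{k'},\cdot)$.

(iii) Write $\eta^j_k$ for the hitting laws of the $j$th process. Along a subsequence,
$\eta_k^j\to\eta_k$ weakly for every $k$. For large $j$ one has $\eta^j_k(\varphi)=\eta^j_{k+1}(u)$,
and $u$ is continuous. Hence the convergence is setwise, and $\eta_k(\varphi)=\eta_{k+1}(u)$.

Kolmogorov's theorem now gives a Markov chain of path segments, the $k$th of which is the diffusion
$Y$ run from the law $\eta_{k+1}$ until $r=R_k$. The durations have summable expectations, and the
$k$th segment stays in $\{r\le R_k\}$. Concatenate them and continue by (i). The result is a
continuous process issued from $0$ which solves the martingale problem after every $T_k$, hence from
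time zero. Adjoining $\bar x$ gives a solution. Convergence in law follows because the path before
$T_k$ is short and small, uniformly in $j$, when $k$ is large.
\end{proof}

\section{The well-posedness threshold}\label{sec:threshold}

This section proves Theorem~\ref{thm:threshold}. For the rule \eqref{eq:loglog}, one has
$\beta(\xi)=\kappa^{-1}\log|\xi|$ near $-\infty$. The rate of crossing a barrier of height $h$ is
then roughly $e^{-\beta h}=|\xi|^{-h/\kappa}$, which is integrable exactly when $h>\kappa$. The
temperature is driven by the process itself, so annealing theorems for deterministic schedules do
not apply. We work instead with the elliptic operator $\mathcal A$ and its adjoint.

\subsection{Decay of oscillations}

\begin{lemma}\label{lem:osc}
Suppose that $\beta$ is bounded near $-\infty$, or that \eqref{eq:loglog} holds with $\kappa>\Gamma$.
Then every exit function satisfies $\osc_Su(\xi,\cdot)\to0$ as $\xi\to-\infty$.
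\end{lemma}

\begin{proof}
The values of $u$ below a level $\xi$ are averages of its values on that level. If $\beta$ is
bounded, $\mathcal A$ has bounded coefficients. Harnack's inequality on the connected sphere $S$ then
gives $\osc_Su(\xi-1,\cdot)\le\theta\osc_Su(\xi,\cdot)$ with a fixed $\theta<1$.

We turn to the second case. All estimates below are for sufficiently negative $\xi$, where $b$ is
comparable to $\beta$. Interior estimates on balls of radius $1/\beta$ give $|\nabla u|\le C\beta$,
where $\nabla=(\partial_\xi,\nabla_S)$.

\medskip
\noindent\textit{Step 1: a Poincar\'e inequality on each level.}
Write $[\,\cdot\,]$ for the average over $S$ with density proportional to $e^{\beta(\xi)f}$. We use
the following theorem of Holley, Kusuoka, and Stroock \cite{HKS}: for a smooth function $f$ on a
compact connected manifold, the Poincar\'e constant of the measure proportional to $e^{\beta f}$ is
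$e^{\beta(\Gamma+o(1))}$ as $\beta\to\infty$, with $\Gamma$ given by \eqref{eq:Gamma}. It extends to
our Lipschitz $f$, because a uniform perturbation of size $\delta$ changes that constant by a factor
at most $e^{2\beta\delta}$, and $\Gamma$ by at most $4\delta$. Fix $\Gamma/\kappa<\gamma<\gamma'<1$.
Then
\begin{equation}\label{eq:poincare}
 \big[(u-[u])^2\big]\le|\xi|^\gamma D,\qquad D(\xi):=\big[|\nabla u|^2\big].
\end{equation}

\medskip
\noindent\textit{Step 2: a monotone flux.}
Define
\[
 a(\xi):=\frac{[u_\xi+bu]}{[b]},\qquad z:=u-a,\qquad J(\xi):=[2zu_\xi+bz^2].
\]
The functions $a$ and $J$ are locally absolutely continuous, with $|a|\le C$ and $|J|\le C\beta$.
Since $a-[u]=[u_\xi+b(u-[u])]/[b]$, inequality \eqref{eq:poincare} gives
\begin{equation}\label{eq:z}
 [z^2]\le C|\xi|^\gamma D,\qquad |J|\le C\beta|\xi|^\gamma D\le|\xi|^{\gamma'}D .
\end{equation}
When $J$ is differentiated, the terms containing $a'$ cancel because $[u_\xi+bz]=0$. The equation
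$\mathcal Au=0$ and integration by parts on $S$ give $[z(u_{\xi\xi}+bu_\xi)]=[|\nabla_Su|^2]$. Hence
\[
 J'=2D+[b_\xi z^2]+\beta'\big[(f-[f])(2zu_\xi+bz^2)\big].
\]
Both $b_\xi$ and $\beta'$ are $O(1/|\xi|)$. By \eqref{eq:z}, the last two terms are
$O(\beta|\xi|^{\gamma-1})D$. Therefore
\begin{equation}\label{eq:J}
 J'\ge D\ge|\xi|^{-\gamma'}|J| .
\end{equation}

\medskip
\noindent\textit{Step 3: integration.}
If $J$ were negative at some level, \eqref{eq:J} would force $|J|$ to grow at least like
$\exp(|\xi|^{1-\gamma'})$ as $\xi\to-\infty$. This contradicts $|J|\le C\beta$. Thus $J\ge0$, and
\eqref{eq:J} yields
\[
 \int_{-\infty}^\xi D\le J(\xi)\le C\exp\big(-|\xi|^{1-\gamma'}\big).
\]
The density defining $[\,\cdot\,]$ is at least $|\xi|^{-C}$, and $|\nabla u|\le C\beta$. So the
unweighted $L^{n+1}$ norm of $\nabla u$ on $[\xi-1,\xi]\times S$ tends to zero. Morrey's inequality
completes the proof.
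\end{proof}

\subsection{A Gibbs bound for the occupation density}

In this subsection $\lambda=1$. Let $\tilde f:S\to[f_-,f_*]$ be Lipschitz and put
$g:=\max\tilde f-\tilde f$. Let $\tilde{\mathcal A}=\Delta+\bb\cdot\nabla$ be the operator
\eqref{eq:A} with $\tilde f$ in place of $f$, so that $\bb=(b,\beta\nabla_S\tilde f)$. Assume either
\eqref{eq:loglog}, or that $\tau(r)=\eps r^\alpha$ near zero with $\alpha>1$ and
$(\alpha-1)\max g\le f_-/6$.

The function $\omega:=-\beta'/\beta$ equals $(|\xi|\log|\xi|)^{-1}$ in the first case and $\alpha-1$ in
the second. There is thus a level $\ell_0$ below which $\beta$ is large and
\begin{equation}\label{eq:omega}
 e^\xi\le\omega,\qquad\omega'\le\omega,\qquad\omega\max g\le f_-/6,\qquad
 b\ge\max\{3,\beta f_-/2\}.
\end{equation}
Fix a point $\Theta_0$ with $g(\Theta_0)=0$. Let $q_j$ be the uniform probability density on the ball
of radius $1/\beta(-j)$ about $(-j,\Theta_0)$ in the cylinder.

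\begin{lemma}\label{lem:gibbs}
Let $-j+1<\ell\le\ell_0$. Start the diffusion with generator $\tilde{\mathcal A}$ from $q_j$ and stop
it at the level $\xi=\ell$. Its expected occupation measure has a density
\[
 G\le C\beta^ne^{-\beta g},
\]
where $C$ does not depend on $j$ or $\ell$.
\end{lemma}

\begin{proof}
It suffices to stop the process also at a level $\ell'<-j-1$ and to obtain a bound independent of
$\ell'$. By duality with the Dirichlet problem for $\tilde{\mathcal A}$, the density $G$ is then the
$H_0^1$ solution on $(\ell',\ell)\times S$ of
\[
 \Delta G-\dv(\bb G)=-q_j .
\]

\medskip
\noindent\textit{Step 1: a polynomial bound.}
For $\chi(\xi)=\tanh(\xi-\xi_1)$ one has $\chi''+b\chi'\ge\chi'$, since $b\ge3$. By It\^o's formula,
the integral of $G$ over any slab of unit width is at most $C$. On such a slab $\beta$ varies by a
bounded factor, $|\bb|\le C\beta$, and $q_j\le C\beta^n$. The local maximum principle
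\cite[Theorems~8.17 and~8.25]{GT}, in its $L^1$ form on balls of radius $1/\beta$, gives
$G\le C_1\beta^n$.

\medskip
\noindent\textit{Step 2: a supersolution.}
Choose $L$, independently of $j$, so that $q_j=0$ on $\{\beta g>L\}$ and $(L-n)f_-\ge6(f_*+1)$. Set
\[
 \phi:=C_1\beta^ne^{L-\beta g},\qquad \pi:=\partial_\xi\log\phi=\omega(\beta g-n).
\]
On $\{\beta g\le L\}$, Step~1 gives $G\le\phi$. Since $\nabla_S\phi=\beta\phi\nabla_S\tilde f$, the
angular terms cancel in the weak sense, and
\[
 \Delta\phi-\dv(\bb\phi)=\big(\pi^2+\pi_\xi-b_\xi-b\pi\big)\phi .
\]
On $\{\beta g>L\}$, the inequalities \eqref{eq:omega} give
\[
 0<\pi\le\frac b3,\qquad
 \pi_\xi=\frac{\omega'}\omega\pi-\omega^2\beta g\le\frac{b\pi}3,\qquad
 -b_\xi\le\omega\beta(f_*+1)\le\frac{b\pi}3 .
\]
Hence $\Delta\phi-\dv(\bb\phi)\le0$ on that set.

\medskip
\noindent\textit{Step 3: comparison.}
The function $w:=(G-\phi)^+\in H^1_0$ vanishes on $\{\beta g\le L\}$. Test the inequality for $G-\phi$
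with $w/(w+\delta)$. This gives
\[
 \int\frac{|\nabla w|^2}{(w+\delta)^2}\le\int|\bb|\,\frac{|\nabla w|}{w+\delta}.
\]
Thus $\log(1+w/\delta)$ stays bounded in $H_0^1$ as $\delta\downarrow0$, which forces $w=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
\textit{Step 1: existence, uniqueness, and approximation.}
These assertions follow from Lemmas~\ref{lem:entrance} and~\ref{lem:osc}. They hold for
\eqref{eq:lambda} with any $\lambda\in[0,1]$.

\medskip
\noindent\textit{Step 2: a solution in each deep well.}
Let $\Wc$ be a well of depth $h$. Assume $h>\kappa$ in case (ii), and $(\alpha-1)h\le f_-/6$ in
case (iii). Let $\tilde f$ equal $f$ on $\Wc$ and equal its boundary value $\max_\Wc f-h$ outside.
Then $\Wc=\{g<h\}$. Up to a time change, the diffusion of Lemma~\ref{lem:gibbs} agrees with $Y$ until
its shape leaves $\Wc$.

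From a point where $g=h$, that diffusion spends an expected time at least $(C\beta^2)^{-1}$ within
distance $1/\beta$, where $\beta g\ge\beta h-C$. By the strong Markov property and
Lemma~\ref{lem:gibbs}, the probability of leaving $\Wc$ before reaching the level $\ell-1$ is at most
\begin{equation}\label{eq:exit}
 C\int_{\{\beta g\ge\beta h-C\}}\beta^2G\le C\int_{-\infty}^\ell\beta^{n+2}e^{-\beta h}\,\dd\xi .
\end{equation}
The last integral is finite in both cases, so it tends to zero as $\ell\to-\infty$.

Apply Lemma~\ref{lem:entrance}(iii) to the initial laws $q_j$, with $\bar x$ started at $\bar x_0$.
By setwise convergence of $\eta_{k'}$, the probability that the limiting solution has
$\Theta_t\notin\Wc$ for some $t\in[T_{k'},T_k]$ satisfies \eqref{eq:exit} with $\ell=1+\log R_k$. Let
$k'\to\infty$ and then $k\to\infty$. Almost surely, $\Theta_t\in\Wc$ for all small $t>0$.

\medskip
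\noindent\textit{Step 3: nonuniqueness.}
Choose $h\in(0,\Gamma)$ satisfying the condition of Step~2. If $\Theta,\Theta'$ attain the maximum in
\eqref{eq:Gamma}, there is a number $a$ with
\[
 \sup_\gamma\min_\gamma f<a<\min\{f(\Theta),f(\Theta')\}-h .
\]
The two points lie in different components of $\{f>a\}$, each of which contains a well of depth $h$.
Step~2, applied to these disjoint wells, gives two solutions with mutually singular laws.

\medskip
\noindent\textit{Step 4: proof of \eqref{eq:initial}.}
Let $\kappa>\Gamma$ and take $\tilde f=f$, so that $g=f_*-f$. One unit of time for $\mathcal A$
corresponds to $r\beta$ units of real time. Lemma~\ref{lem:gibbs} passes to the limit as in Step~2, and
the limit is the unique solution. For every $\delta>0$ we obtain
\[
 \E\int_0^{T_k}g(\Theta_t)\,\dd t
 \le\delta\,\E T_k+C\int_{-\infty}^{\log R_k}e^\xi\beta^{n+1}e^{-\beta\delta}\,\dd\xi .
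\]
Hence the left-hand side is $o(R_k)$.

For small $t$, choose $k$ with $2f_*t\le R_k<4f_*t$. Since $\tau(r)=o(r)$, the martingale parts of $X$
and $r$ have variance $o(t^2)$ up to time $t\wedge T_k$. As $|\cc|\le f_*$, it follows that
$\P(T_k\le t)\to0$. Moreover, in probability,
\[
 V_t=\frac{Y_t}t+o(1)=\frac1t\int_0^t\cc(X_{t'})\,\dd t'+o(1).
\]
The average belongs to $K$. By \eqref{eq:radial} and the bound on $\int g$, we also have
$|Y_t|/t\ge f_*-o(1)$ in probability. The points of $K$ of norm $f_*$ form $\Mc_*$, so
\eqref{eq:initial} follows by compactness.
\end{proof}

\section{The linear rule and global selection}\label{sec:global}

We first record the equation for $V$, for any $X_0$ and any rule. By \eqref{eq:V},
$e^tX_t=X_0+(e^t-1)V_t$, and $\cc$ is invariant under dilations. Write $V(s)$ for the process in the
logarithmic clock $s:=\log(e^t-1)\in\R$. It\^o's formula gives, with a new Brownian motion,
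\begin{equation}\label{eq:Vs}
 \dd V=\big(\cc(X_0+e^sV)-V\big)\dd s+\sqrt{2(1+e^{-s})\,\tau(r(X))}\;\dd W_s .
\end{equation}
At a total collision the drift is exactly $-\nabla E(V)$.

\begin{proof}[Proof of Theorem~\ref{thm:global}]
\textit{Step 1: stationarity.}
Put $u=e^t-1$ and $Z_u:=e^tX_t-X_0=uV_t$. Then
\[
 \dd Z_u=\cc(Z_u)\,\dd u+\sqrt{2\eps\,r(Z_u)}\,\dd W_u,\qquad Z_0=0 .
\]
This is \eqref{eq:lambda} with $\lambda=0$ and $\beta=1/\eps$, so its solution is unique in law. For
$a>0$, the process $a^{-1}Z_{au}$ solves the same equation. Thus $(V(s))_{s\in\R}$ is stationary, and
its law does not depend on $X_0$. Write $R:=r(V)$ and $\bar f:=\mu_\eps(f)$.

\medskip
\noindent\textit{Step 2: proof of \eqref{eq:identity}.}
Consider the clock
\[
 \varsigma(L):=\int_1^{e^L}\frac{\dd u}{r(Z_u)}=\int_0^L\frac{\dd s}{R(s)} ,
\]
which tends to infinity by stationarity. In this clock, $(\log r(Z),\Theta)$ has generator
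$\eps\mathcal A$. The shape is therefore the diffusion on $S$ with generator
$\eps\Delta_S+\nabla_Sf\cdot\nabla_S$, which is ergodic with invariant law $\mu_\eps$. The process
$\log r(Z)$ has drift $f(\Theta)+(n-2)\eps$ and constant diffusion coefficient. Hence
\[
 \frac{\log r(Z_{e^L})}{\varsigma(L)}\longrightarrow\bar f+(n-2)\eps\qquad\text{almost surely}.
\]
On the other hand, $L^{-1}\log r(Z_{e^L})=1+L^{-1}\log R(L)$ tends to $1$ in probability. For bounded
$\varphi\ge0$ we conclude that
\[
 \frac1L\int_0^L\frac{\varphi(\Theta(s))}{R(s)}\,\dd s\longrightarrow
 \frac{\mu_\eps(\varphi)}{\bar f+(n-2)\eps}\qquad\text{in probability}.
\]
By Birkhoff's theorem for nonnegative functions, the left-hand side converges to the conditional
expectation of $\varphi(\Theta)/R$ given the invariant $\sigma$-field. Taking expectations proves
\eqref{eq:identity}. With $\varphi=1$, Jensen's inequality gives $\E R\ge\bar f$.

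\medskip
\noindent\textit{Step 3: the energy bound.}
Apply It\^o's formula to $|Z|^2$, and use $\langle Z,\cc(Z)\rangle=F(Z)$ and Step~1. This gives
$\E|V|^2=\E F(V)+m\eps\,\E R$. By \eqref{eq:EF} and $\E|V|^2\ge(\E R)^2$,
\begin{align*}
 \E\,E(V)-E_*&=\tfrac12f_*^2-\tfrac12\E|V|^2+m\eps\,\E R\\
 &\le\tfrac12f_*^2-\tfrac12(\E R-m\eps)^2+\tfrac12m^2\eps^2
 \le f_*(f_*-\bar f)+\tfrac32f_*m\eps .
\end{align*}
The last step uses $\frac12(f_*^2-y^2)\le f_*(f_*-y)$ and $m\eps\le f_*$.

It remains to bound $\bar f$ from below. Let $\sigma$ be the uniform law on $S$. Nonnegativity of the
entropy of $\mu_\eps$ relative to $\sigma$ gives $\bar f\ge\eps\log\int e^{f/\eps}\dd\sigma$. If
$f_*\Theta_*\in\Mc_*$, then
\[
 f(\Theta)\ge f_*\langle\Theta,\Theta_*\rangle=f_*\big(1-\tfrac12|\Theta-\Theta_*|^2\big).
\]
A cap of chordal radius $\delta\le1$ has $\sigma$-measure at least $(\delta/3)^n$. With
$\delta^2=m\eps/f_*$ we find
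\[
 f_*-\bar f\le\tfrac12m\eps+m\eps\log(3/\delta),
\]
and \eqref{eq:bound} follows.

\medskip
\noindent\textit{Step 4: the zero-noise limit.}
The laws of $X$ are tight because the coefficients have uniformly linear growth. By \eqref{eq:bound}
and coercivity, $\E R$ stays bounded and $\dist(V_t,\Mc_*)\to0$ in probability. By
\eqref{eq:geometry}, $\E|\nabla E(V)|^2\to0$. The noise coefficient in \eqref{eq:Vs} is
$\sqrt{2\eps R}$, so $V_t-V_1\to0$ in probability for each $t>0$. Every limit point is thus carried by
$\{\Phi^v:v\in\Mc_*\}$.

We also have $1/R\to1/f_*$ in probability, and $\E[1/R]\to1/f_*$ by \eqref{eq:identity}. The
convergence therefore holds in $L^1$. Using \eqref{eq:identity} again, the total variation distance
between the law of $\Theta_t$ and $\mu_\eps$ tends to zero.

At $v=f_*\Theta_*\in\Mc_*$, the Hessian $D^2E(v)$ equals $-D_S^2f(\Theta_*)/f_*$ on the tangent space
of $S$ and the identity on its orthogonal complement. In the nondegenerate case, Laplace's method for
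$\mu_\eps$ gives the stated weights.
\end{proof}

\section{Sublinear rules and local selection}\label{sec:local}

\subsection{The tangent process}

We use the following trapping estimate twice.

\begin{lemma}\label{lem:trap}
Let $B=B(v,\delta)$, and let the maps $\cc_s$ be $q$-Lipschitz on $B$, with $q<1$. Suppose that
$\dd V=(\cc_s(V)-V)\dd s+\sigma_s\dd W_s$, where $\sigma_s^2\le\vartheta(s)$ while $V\in B$, for a
deterministic function $\vartheta$. Let $\bar V$ solve the equation without noise and stay within
$\delta/2$ of $v$. Suppose that $|V(s_0)-\bar V(s_0)|\le\delta'<\delta/2$, and let $T$ be the exit time
of $V$ from $B$ after $s_0$. Then, with $\mu:=2(1-q)$,
\begin{gather*}
 \P(T\le s)\le\frac4{\delta^2}\Big(\delta'^2+m\int_{s_0}^s\vartheta\Big),\\
 \E\big[|V(s)-\bar V(s)|^2;\,T>s\big]
 \le e^{-\mu(s-s_0)}\delta'^2+m\int_{s_0}^se^{-\mu(s-s')}\vartheta(s')\,\dd s' .
\end{gather*}
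\end{lemma}

\begin{proof}
Before $T$, the drift of $|V-\bar V|^2$ is at most $-\mu|V-\bar V|^2+m\vartheta$. Apply optional
stopping to $|V-\bar V|^2$ and to $e^{\mu s}|V-\bar V|^2$.
\end{proof}

The derivative $D\cc=D^2F$ is symmetric and nonnegative. It therefore has norm less than one at a
nondegenerate local minimizer of $E$.

\begin{proposition}\label{prop:tangent}
Suppose that all critical points of $E$ are nondegenerate. Let $\alpha=0$, or let $0<\alpha<1$ and
$n\ge2$. Let $Z$ solve
\begin{equation}\label{eq:tangent}
 \dd Z_u=\cc(Z_u)\,\dd u+\sqrt{2r(Z_u)^\alpha}\,\dd W_u,\qquad Z_0=0 .
\end{equation}
Then $Z_u/u$ converges almost surely to a critical point as $u\to\infty$. The probability
$w_\alpha(v)$ that the limit is $v$ is positive if and only if $v$ is a local minimizer. It is unchanged
if the noise is multiplied by a positive constant.
\end{proposition}

\begin{proof}
The solution is unique in law, by Girsanov's theorem if $\alpha=0$ and by
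Section~\ref{sec:threshold} otherwise. Passing to $a^{-1}Z_{au}$ multiplies the temperature by
$a^{\alpha-1}$ and preserves the limit. This proves the last assertion. Put $U_s:=e^{-s}Z_{e^s}$ and
$\gamma:=(1-\alpha)/2$. Then
\[
 \dd U_s=-\nabla E(U_s)\,\dd s+\dd M_s,\qquad
 \dd M_s=\sigma_s\,\dd W_s,\qquad\sigma_s^2=2e^{-2\gamma s}r(U_s)^\alpha .
\]

\medskip
\noindent\textit{Step 1: convergence.}
Since $\cc$ is bounded, $\sup_{s\ge0}\E|U_s|^4<\infty$. Hence $\E\int_0^\infty\sigma_s^2\dd s<\infty$,
and $M$ converges almost surely. Convexity of $F$ gives $\Delta E\le m$ in distributions. Apply It\^o's
formula to mollifications of $E$ and use that $U$ spends zero time in $\Coll$. This yields
\[
 \E\int_0^\infty|\nabla E(U_s)|^2\dd s\le\E\,E(U_0)+\frac m2\,\E\int_0^\infty\sigma_s^2\,\dd s<\infty .
\]
Almost surely, the oscillation of $U$ on $[s,s+1]$ and the essential infimum of $|\nabla E(U)|$ on that
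interval both tend to zero. By Lemma~\ref{lem:geometry}, $U_s$ approaches the critical set. That set is
compact and discrete, so $U_s$ converges.

\medskip
\noindent\textit{Step 2: local minimizers are charged.}
The law of $U_{s_0}$ has full support, by the support theorem and Girsanov's theorem on the connected
set $\{r>0\}$, or on $\Xc^N$ if $\alpha=0$. Let $v$ be a local minimizer. Apply Lemma~\ref{lem:trap} with
$\bar V\equiv v$, with $s_0$ large, and with $\delta'$ small. With positive probability, $U$ stays forever
in a ball about $v$ which contains no other critical point.

\medskip
\noindent\textit{Step 3: a constraint near a saddle.}
Let $v$ be a critical point which is not a local minimizer. The stable manifold theorem for $C^1$ vector
fields represents the local stable manifold as a $C^1$ graph $x^{\rm u}=\chi(x^{\rm s})$ with
$D\chi(0)=0$, in coordinates centered at $v$. Put $\psi(x):=x^{\rm u}-\chi(x^{\rm s})$. The derivative of
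$\psi$ along the gradient flow vanishes on the graph, so it equals $-D^2E(v)\psi+o(1)|\psi|$ as $x\to v$.

We may therefore choose a ball $B$ about $v$ and constants $0<\mu\le\Lambda$ with the following
properties on $3B$. The spread is bounded below, $\nabla E$ is $\Lambda$-Lipschitz, $\psi$ is
$2$-Lipschitz, and $\mu|\psi|\le\frac{\dd}{\dd s}|\psi|\le\Lambda|\psi|$ along the flow $\Psi_s$. Fix
$h>0$ such that $\Lambda he^{\Lambda h}\le1/8$ and $\Psi_s(B)\subset2B$ for $s\le h$.

Let $A_k:=\{U_s\in B\text{ for all }s\ge k\}$. Redefine $\sigma_s$ as $e^{-\gamma s}$ when $U_s\notin B$,
and redefine $M$ accordingly. This does not affect the increments after time $k$ on $A_k$, and it makes
$\sigma_s$ comparable to $e^{-\gamma s}$ everywhere. On $A_k$, for $s\ge k$ and $h'\le h$, Gronwall's
lemma gives
\begin{equation}\label{eq:step}
 \big|U_{s+h'}-\Psi_{h'}(U_s)-(M_{s+h'}-M_s)\big|\le\tfrac18\sup_{[s,s+h']}|M-M_s| .
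\end{equation}
Let $M_s^*$ be this supremum for $h'=h$. Then $|\psi(U_{s+h})|\ge e^{\mu h}|\psi(U_s)|-3M_s^*$. Since
$\psi$ is bounded on $B$, iteration shows that for every finite stopping time $T\ge k$,
\begin{equation}\label{eq:constraint}
 |\psi(U_T)|\le\Sigma_T:=3\sum_{j\ge0}M^*_{T+jh}\quad\text{on }A_k,
 \qquad \E[\Sigma_T\mid\Fc_T]\le C_0e^{-\gamma k}.
\end{equation}

\medskip
\noindent\textit{Step 4: the noise violates the constraint.}
Let $k$ be large, put $\varrho:=12C_0e^{-\gamma k}$, and fix a unit vector $e$ in the unstable subspace.
Let $T$ be the first time after $k$ at which $|M-M_k|=\varrho$, capped at $k+h$. The process $M-M_k$ is a
time-changed Brownian motion whose clock advances by at least $\varrho^2/C$ on $[k,k+h]$. Hence
\[
 G:=\{T<k+h,\ |M_T-M_k-\varrho e|\le\varrho/8\}
\]
satisfies $\P(G\mid\Fc_k)\ge\theta$, with $\theta>0$ independent of $k$.

On $A_k\cap G$, inequality \eqref{eq:step} and the identity $\psi(x+\varrho e)=\psi(x)+\varrho e$ give
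$|\psi(U_T)|\ge\varrho/2-2|\psi(U_k)|$. If $|\psi(U_k)|\ge\varrho/6$, then \eqref{eq:constraint} at time
$k$ and Markov's inequality give $\P(A_k\mid\Fc_k)\le1/2$. Otherwise $|\psi(U_T)|\ge\varrho/6$ on
$A_k\cap G$, and \eqref{eq:constraint} at time $T$ gives
$\P(A_k\cap G\mid\Fc_k)\le\frac12\P(G\mid\Fc_k)$.

In both cases $\P(A_k\mid\Fc_k)\le1-\theta/2$. Since $A_j\subset A_k$ for $j\le k$, L\'evy's zero--one
law gives $\P(A_j)=0$ for all $j$. Thus $w_\alpha(v)=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}

Put $\cc_u(V):=\cc(X_0+uV)$ for $u>0$. Let $\cc_0$ be the map which acts on each cluster $I$ as the Lloyd
map of $E_I$. At a total collision, $\cc_u=\cc_0=\cc$.

\begin{proof}[Proof of Theorem~\ref{thm:local}]
\textit{Step 1: the limiting trajectories.}
The set $\Vc$ is finite by Lemma~\ref{lem:geometry}. Let $v\in\Vc$. Then $\cc_0(v)=v$ and
$\|D\cc_0(v)\|<1$. By Lemma~\ref{lem:partial}, there are $q<1$, $u_1>0$, and a ball $B_v=B(v,\delta)$ such
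that, for $0<u\le u_1$, the map $\cc_u$ is $q$-Lipschitz on $B_v$ and
$|\cc_u(v)-v|\le(1-q)\delta/4$. We take these balls disjoint.

For $s\le\log u_1$, the equation $\bar V'=\cc_{e^s}(\bar V)-\bar V$ preserves $B(v,\delta/2)$ and contracts
distances in $B_v$ at rate $1-q$. It therefore has exactly one solution $\bar V^v$ which stays in $B_v$ on
$(-\infty,\log u_1]$, namely the limit of the solutions started at $v$ at times tending to $-\infty$.
Moreover,
\[
 |\bar V^v(s)-v|\le(1-q)^{-1}\sup_{u\le e^s}|\cc_u(v)-v|\longrightarrow0\qquad(s\to-\infty).
\]
Undoing \eqref{eq:V} gives the existence and uniqueness of $\Phi^v$ for small times. By
Lemma~\ref{lem:geometry}, it extends uniquely in $\hX$ to all positive times.

\medskip
\noindent\textit{Step 2: the initial layer.}
Let $\lambda:=\eps^{1/(1-\alpha)}$ and $Z^\eps_u:=\lambda^{-1}(X_{\lambda u}-e^{-\lambda u}X_0)$. Then
\[
 \dd Z^\eps_u=\big(\cc_{\lambda e^{\lambda u}}(Z^\eps_u)-\lambda Z_u^\eps\big)\dd u
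 +\sqrt{2r(Z_u^\eps)^\alpha}\,\dd W_u,\qquad Z^\eps_0=0 .
\]
We claim that $Z^\eps$ converges in law, on bounded intervals, to the solution $Z$ of \eqref{eq:tangent}
with $\cc_0$ in place of $\cc$. By linear growth it suffices to argue up to the exit from a large ball.

If $\alpha=0$, the drifts converge boundedly almost everywhere by Lemma~\ref{lem:partial}. The Girsanov
densities with respect to Brownian motion then converge in $L^1$. If $\alpha>0$, only the damping depends
on $\eps$. Its $H$-component is removed by a Girsanov transformation whose integrand is at most
$\lambda r^{1-\alpha/2}$, and its effect on the center of mass is $O(\lambda)$. Uniqueness in law for
\eqref{eq:tangent} identifies the limit.

The clusters of $Z$ are independent. After subtraction of the uniform motion with the mean of $\nu_I$ as
velocity, cluster $I$ solves \eqref{eq:tangent} for the centered target, with the noise multiplied by
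$p_I^{-1/2}$. A cluster with one site is simply a Brownian motion with constant drift. By
Proposition~\ref{prop:tangent}, $Z_u/u$ converges to $v\in\Vc$ with probability
$w(v):=\prod_Iw_\alpha^I(v^I)>0$, and these probabilities sum to one.

\medskip
\noindent\textit{Step 3: matching.}
Fix a small $\delta'>0$. Choose $L$ so large that $L^{\alpha-1}\le\delta'^2$ and that $Z_L/L$ is within
$\delta'/2$ of its limit with probability at least $1-\delta'$. Put $s_0:=\log(e^{\lambda L}-1)$. By
Step~2, $V(s_0)$ converges in law to $Z_L/L$. For small $\eps$ and every $v\in\Vc$, it follows that
\[
 \P\big(|V(s_0)-\bar V^v(s_0)|\le\delta'\big)\ge w(v)-2\delta' .
\]
Inside $B_v$, the squared noise coefficient in \eqref{eq:Vs} is at most
$\vartheta(s):=C\eps e^{-(1-\alpha)s}$ for $s\le\log u_1$. One has
$\int_{s_0}^\infty\vartheta\le CL^{\alpha-1}$, with $C$ independent of $L$ and $\eps$. By
Lemma~\ref{lem:trap}, the conditional probability of leaving $B_v$ before time $\log u_1$ is at most
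$C\delta'^2$.

For fixed $s$, the second bound of that lemma tends to zero with $\eps$. Indeed $s_0\to-\infty$, the
integral of $\vartheta$ over $[s_0,\infty)$ stays bounded, and $\vartheta\to0$ locally uniformly. Letting
$\eps\downarrow0$ and then $\delta'\downarrow0$, we conclude that for every small $t>0$ the law of $X_t$
converges to $\sum_vw(v)\delta_{\Phi_t^v}$.

After time $t$, the drift is locally Lipschitz along each $\Phi^v$, and Gronwall's lemma propagates the
convergence on bounded intervals. Before time $t$, both $X$ and $\Phi^v$ stay within $Ct+o(1)$ of $X_0$ in
probability. Since $t$ is arbitrarily small, \eqref{eq:mixture} follows.
\end{proof}

\appendix

\section{The Lloyd map near a partial collision}\label{app}

For $X\in\hX$, let $F_{ij}(X)$ be the common facet of cells $i$ and $j$. The Hessian formula of
\cite[Theorem~1.1]{GGZ} can be written as
\begin{equation}\label{eq:facet}
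 \langle\Xi,D\cc(X)\Xi\rangle=\min_{\psi\in\R^N}\sum_{i<j}\frac1{|x_i-x_j|}
 \int_{F_{ij}(X)}\big(y\cdot(\Xi_i-\Xi_j)+\psi_i-\psi_j\big)^2\rho(y)\,\dd\mathcal H^{d-1}(y).
\end{equation}
In \cite{GGZ} the sum is evaluated at the vector $\psi$ which solves the linearized mass constraints.
Those constraints are the Euler equations of the convex problem \eqref{eq:facet}, so the two forms agree.

\begin{lemma}\label{lem:partial}
Let $v\in\Xc^N$ have distinct entries within each cluster of $X_0$. If $u_k\downarrow0$ and $v_k\to v$,
then
\[
 \cc_{u_k}(v_k)\to\cc_0(v),\qquad\limsup_k\|D\cc_{u_k}(v_k)\|\le\|D\cc_0(v)\| .
\]
\end{lemma}

\begin{proof}
\textit{Step 1: convergence of the cells.}
Form the nested partition of $\Omega$: take the Laguerre cells of the merged clusters, and divide the
cell of $I$ optimally among the sites $v^I$. Its vector of barycenters is $\cc_0(v)$, and it is optimal
for $X_0$. Put $a_k:=\cc_{u_k}(v_k)$. Optimality at $X_0$ and at $X_0+u_kv_k$ gives
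\[
 0\le\langle X_0,\cc_0(v)-a_k\rangle\le u_k\langle v_k,a_k-\cc_0(v)\rangle .
\]
Any narrow limit of the optimal splittings for $X_0+u_kv_k$ is therefore optimal for $X_0$, and among
such splittings it is optimal for $v$. Optimal transport from an absolutely continuous measure is unique.
Applying this to $\nu$ and then to each $\nu_I$ shows that the limit is the nested partition. Thus
$a_k\to\cc_0(v)$.

The indicator functions of the cells converge weakly to indicator functions, hence in $L^1$. Since the
cells are convex bodies, they converge in the Hausdorff distance.

\medskip
\noindent\textit{Step 2: the derivative.}
One has $D\cc_{u_k}(v_k)=u_kD\cc(X_0+u_kv_k)$. Let $\Xi^k\to\Xi$ be unit vectors. In \eqref{eq:facet},
use the fixed vector $\psi$ whose restriction to each cluster is optimal in the corresponding formula for
$E_I$, at $v^I$ and in the direction $\Xi^I$.

After multiplication by $u_k$, pairs in different clusters contribute $O(u_k)$. For a pair in the same
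cluster, the prefactor tends to $|v_i-v_j|^{-1}$. By Step~1, every Hausdorff limit of the facets is
contained in the facet of the nested partition. The facets are convex subsets of hyperplanes, and the
integrands are nonnegative, continuous, and uniformly convergent. The upper limit of each integral is
therefore at most the integral over the nested facet. Summing over the pairs,
\[
 \limsup_k\,\langle\Xi^k,D\cc_{u_k}(v_k)\Xi^k\rangle\le\langle\Xi,D\cc_0(v)\Xi\rangle .
\]
These operators are symmetric and nonnegative, so the bound on the norms follows.
\end{proof}

\end{document}
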